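# When does a playground swing need a push?

Claude

*Autonomous unpublished manuscript*

### Motions that a seated swinger can sustain but cannot start

**Abstract.** A seated swinger keeps a swing going by rocking through a limited range of body angles. We ask whether every periodic motion that can be kept up in this way can also be started from rest. The model is the balanced Case–Swanson swing with rigid rods, viscous damping at the pivot, and no bound on the torque. For every damping and body range, each oscillation of amplitude below $\arccos(-1/3)\approx109.5^\circ$ can be joined from rest, exactly and in finite time. In the limit of weak damping the sharp threshold is a universal angle $A_*\approx134^\circ$, above which there are oscillations that need a push. In the same limit, the amplitude attainable from rest jumps from $A_*$ to full rotation as the body range grows. Rotations that need a push also occur outside this limit, for an interval of damping values, whenever the scaled half-range of the body is below $\pi/4$. For an underdamped swing that cannot reach the horizontal we determine the attainable set. The pumping that traces its boundary is delayed and gradual.

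**Keywords:** reaction wheel pendulum, sustained oscillations, state constraint, attainable set, singular arc, limit cycle, hysteresis

**MSC:** 70Q05, 93B03, 34A60, 34C05, 70K40

## 1. Introduction

The goal of this paper is to find out when an initial push gives a swinger access to a periodic motion that she could not have produced alone. The question comes from the work of Koshkin and Jovanovic [1]. They added damping to the seated swing of Case and Swanson [2], designed torque controls that sustain its oscillations, and adapted them to the limited range of angles through which a person can lean. With a limited range, only so much energy can be gained in each swing. A large oscillation might therefore cover its friction losses while the smaller ones on the way to it do not.

Optimal pumping has a long history, mostly for the standing position [4, 5, 6, 7]. In particular, Klimina and Formalskii [8] found that optimal pumping by a standing swinger leads to steady oscillation or to rotation, depending on the damping. For the seated position, Wirkus, Rand and Ruina [3] analyzed instantaneous body turns at the turning points, and [9] constructs pumping feedbacks in the presence of viscous friction. Amplitude maximization for two-link pendulums is treated in [10, 11], and Golubev [12] gave a general method for such problems with friction. These works concern the best way to increase the amplitude. We know of none that compares the motions attainable from rest with all the sustainable ones.

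We make this comparison for the balanced swing with unrestricted torque. It has two dimensionless parameters, the damping $c>0$ and the scaled half-range $a>0$ of the body angle. The answer has three parts.

1. Oscillations of amplitude below $\arccos(-1/3)$ never need a push. For sufficiently small $c$, uniformly in $a$, this angle can be replaced by any angle below $A_*\approx134^\circ$ (Theorem 1).
2. The angle $A_*$ is sharp. Moreover, as $c\to0$ with $a/c$ fixed, the threshold for sustaining a rotation is $a/c=2$, while the threshold for starting one is $a/c\approx2.442$ (Theorem 3).
3. For every $a<\pi/4$ there is an interval of $c$ in which rotations can be sustained but not started (Theorem 4).

Several of our tools are standard. Changing variables to make the body angle a control is familiar from [10, 11]. Bounding planar attainable sets by orbits of a field of limiting directions belongs to the theory developed by Davydov [13]. The energy balance method is classical, as is hysteresis for a pendulum under constant torque [14]. The hysteresis found here differs from the latter in that no choice of control removes it. The main new step is a proof that, in the stated ranges, every closed orbit of the limiting field attracts.

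In Section "Balanced swing: reduction to the plane" we set up the model, and in Section "Extremal pumping" we describe the limiting field. Section "Oscillations that need no push" proves Theorem 1. Section "The highest swing below the horizontal" finds the attainable set of an underdamped swing that stays below the horizontal (Theorem 2). The next two sections produce motions that need a push, and the Conclusions say what remains open.

## 2. Balanced swing: reduction to the plane

### 2.1. Equations of motion

Let $\phi$ be the angle of the swing from the downward vertical, $\theta$ the angle of the body relative to the swing, and $u$ the torque. In the notation of [1], the balanced swing obeys
$$
(I_1+I_2)\ddot\phi+I_2\ddot\theta+\alpha\dot\phi+Mgl_1\sin\phi=0,\qquad I_2(\ddot\phi+\ddot\theta)=u-\beta\dot\theta .
$$
We require $\theta_-<\theta<\theta_+$. Since $u$ is unrestricted, the second equation only serves to compute it. Measure time in units of $\sqrt{(I_1+I_2)/(Mgl_1)}$ and put
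$$
b=\frac{I_2}{I_1+I_2}\Big(\theta-\frac{\theta_++\theta_-}2\Big),\quad a=\frac{I_2}{I_1+I_2}\,\frac{\theta_+-\theta_-}{2},\quad c=\frac{\alpha}{\sqrt{(I_1+I_2)Mgl_1}} .
$$
Then
$$
\ddot\phi+\ddot b+c\dot\phi+\sin\phi=0,\qquad |b|<a. \tag{1}
$$

A ***motion*** is a smooth solution of (1), and ***rest*** is the motion $\phi=b=0$. An ***oscillation*** is a motion with $(\phi,b)$ periodic, and its amplitude is $\max|\phi|$. A ***rotation*** is defined in the same way, except that $\phi$ changes by a nonzero multiple of $2\pi$ per period. An oscillation or rotation is ***self-starting*** if some motion that begins at rest coincides with it after a finite time.

In the variables $q=\phi+b$ and $P=\dot q+c\phi$, equation (1) becomes
$$
\dot x=f(x,\phi):=(P-c\phi,\,-\sin\phi),\qquad x=(q,P),\qquad |\phi-q|<a. \tag{2}
$$
We treat $\phi$ as the control. Any solution of (2) with smooth $\phi$ gives a motion. When $b$ is constant we say that the swing ***coasts***. We also write
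$$
p=P-c\phi,\qquad m=P/c,\qquad v=P-cq .
$$
Since $\dot v=-cv-c^2b-\sin\phi$, motions from rest satisfy $|v|\le ca+1/c$.

### 2.2. Trajectories

It will be useful to impose a ***cap*** $|\phi|\le A$, where either $\pi/2<A<\pi$ or $A=\infty$. In the strip $|q|<A+a$ set
$$
\Phi(q)=[q-a,q+a]\cap[-A,A],\qquad V(x)=\operatorname{conv}f(x,\Phi(q)).
$$
A ***trajectory*** is a solution of $\dot x\in V(x)$. We use three standard facts about Lipschitz inclusions with compact convex values [15]. Locally uniform limits of trajectories are trajectories. On a compact time interval, a trajectory can be followed closely by another with any prescribed nearby initial or final point. It is also a uniform limit of solutions of $\dot x\in f(x,\Phi(q))$ with the same initial point.

**Lemma 1.** *Let $\gamma_0,\gamma_1$ be oscillations or rotations with $|\phi|<A$, equilibria being allowed. Suppose that trajectories from a point of $\gamma_0$ come arbitrarily close to a point of $\gamma_1$. Then some motion with $|\phi|<A$ follows $\gamma_0$ at early times and $\gamma_1$ at late times.*

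*Proof.* Perturb the control of $\gamma_1$ by a smooth $\delta\phi$ supported inside one period $(0,\tau)$. To first order,
$$
\delta P(\tau)=-\int_0^\tau\cos\phi\;\delta\phi\,dt,\qquad \delta q(\tau)=-\int_0^\tau\big[(\tau-t)\cos\phi+c\big]\delta\phi\,dt .
$$
These functionals are independent unless $\cos\phi\equiv0$ or $(t-t_0)\cos\phi\equiv c$ for some $t_0$. The first case makes $b$ unbounded by (1), and the second is not periodic. By the implicit function theorem, every point near $\gamma_1(0)$ is steered exactly to $\gamma_1(\tau)$ by a small perturbation of this kind.

Take a trajectory ending in this neighborhood. Approximate it using controls $\phi=(1-w)\min\Phi+w\max\Phi$ with piecewise constant $w\in(0,1)$. The constraints then hold with a margin. So we can smooth $\phi$, and match it to $\gamma_0$ and $\gamma_1$ at the ends, with an arbitrarily small change of $x$. ∎

### 2.3. Stationary points

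Let $Z=\{x:0\in V(x)\}$ and $Z^\circ=\{x:0\in\operatorname{int}V(x)\}$. Thus $x\in Z$ when $(m,0)$ lies in the convex hull of the graph of the sine over $\Phi(q)$.

For a finite cap, the vertical section of $Z$ is empty if $|q|>a$, and is $\{0\}$ if $|q|=a$. If $|q|<a$, it is an interval around $P=0$ whose interior lies in $Z^\circ$. Hence $Z$ is compact, and $Z^\circ$ is open, connected and dense in it. With no cap and $a<\pi/2$, the same description applies to the part $Z_0$ of $Z$ in $|q|\le a$. The whole of $Z$ is then the union of the translates $Z_j=Z_0+je$, $j\in\mathbb Z$, where $e=(\pi,c\pi)$ is the upright equilibrium.

Inside $Z^\circ$ one can move in any direction. It follows that the set attainable by trajectories from a point of $Z^\circ$ is open, and that this set and its closure are forward invariant. We denote by $R$ the set attainable from $0$.

When $b=0$, every orbit converges to some $je$. The points with $j\le0$ and those with $j\ge2$ form open sets $\Omega_-$ and $\Omega_+$, separated by the stable manifold of $e$.

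**Lemma 2.** *Let $a<\pi/2$, with no cap.*

(i) *If $c^2<4\cos a$, then $Z_0\subset R$.*

(ii) *If a trajectory from $x\in\Omega_-$ leaves $\Omega_-$, then $e$ is attainable from $x$.*

(iii) *A self-starting rotation exists if and only if $e\in R$. If $e$ is attainable from $-e$, then rotations exist for this and all nearby values of $c$.*

*Proof.* (i) A point $z=(q,P)\in Z_0$ is an equilibrium of the field $\int f(x,q-b)\,d\nu(b)$ for some probability measure $\nu$ on $[-a,a]$. Its characteristic polynomial is $s^2+cs+\omega$, where $\omega=\int\cos(q-b)\,d\nu$. Since $\int\sin(q-b)\,d\nu=0$, we have $\omega\cos q=\int\cos b\,d\nu\ge\cos a$. So $z$ is a focus. The backward orbits of all other nearby points therefore cross a segment in $Z^\circ$ that ends at $z$. These points lie in $R$, and $z$ is attainable from one of them.

(ii) The trajectory meets the stable manifold of $e$, and coasting from there leads into $Z_1^\circ$.

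(iii) A rotation with $\phi\to+\infty$ eventually lies in $\Omega_+$. So (ii) and the symmetry $x\mapsto-x$ give one implication. Conversely, $2e$ is always attainable from $e$ by falling. If $e\in R$, Lemma 1 gives a motion from rest at $0$ to rest at $2e$, which can be repeated. A trajectory from $-e$ to $e$ gives a rotation in the same way. Its control still leads from $Z_{-1}^\circ$ to $Z_1^\circ$ after a small change of $c$. ∎

## 3. Extremal pumping

### 3.1. The field of limiting directions

Outside $Z$, the set $V(x)$ spans a sector of angle strictly between $0$ and $\pi$. Let $F(x)$ be the unit vector along its left edge. The angle of $F$ is locally a maximum of uniformly Lipschitz functions, so $F$ is locally Lipschitz. Its orbits, suitably parametrized, are trajectories. We call its closed orbits ***cycles***.

Near a point outside $Z$, choose positively oriented affine coordinates $(\xi,\eta)$ in which all velocities have $\dot\xi>0$. Trajectories become graphs over $\xi$, and orbits of $F$ have the greatest possible slope. By scalar comparison, a trajectory cannot pass to the left of an orbit of $F$.

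By a partition of unity, fix also a smooth field $Y$ outside $Z$ with $\det(w,Y(x))>0$ for all $w\in V(x)$. Call a curve ***transversal*** if it is locally a graph in flow boxes of $Y$, crossing the orbits of $Y$ in the same sense as trajectories do.

**Lemma 3.** (i) *A closed transversal curve outside $Z$ contains a simple loop, and this loop surrounds a point of $Z$.*

(ii) *For a finite cap, let $D$ be the closed disc bounded by a simple closed trajectory outside $Z$. Then $Z\subset D$. Orbits of $F$ cannot leave $D$ in backward time or enter its interior in forward time. If $\partial D$ is a cycle, no trajectory leaves $D$.*

*Proof.* (i) The curve is locally injective, so a shortest closed subarc is simple. The field $Y$ crosses it always inward or always outward. By the Poincaré–Bendixson theorem, $Y$ cannot be defined and nonzero on the whole disc.

(ii) We have $Z\subset D$ by (i) and connectedness. The rightmost point of $\partial D$ on $P=0$ has $q>a$, and there $\dot P<0$. So the exterior of $D$ lies to the left of $\partial D$, and the comparison above applies. ∎

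### 3.2. Structure of a cycle

For the rest of this section let $\pi/2<A\le3\pi/4$. A cycle and its image under $x\mapsto-x$ both surround $0$ and bound equal areas. They therefore meet, and so coincide.

The field $F$ is horizontal exactly on the half-lines $\{q=a,\,P>0\}$ and $\{q=-a,\,P<0\}$, and a cycle crosses each of them once. It suffices to study the ***half-cycle*** from $(a,P_0)$ to $(-a,-P_0)$. Along it $P$ decreases, and the control maximizes
$$
y(\phi)=\frac{P-c\phi}{\sin\phi}\qquad\text{over }\Phi(q)\cap(0,\pi).
$$
We have
$$
y'=-\frac{\sigma}{\sin^2\phi},\qquad \sigma:=c\sin\phi+p\cos\phi,\qquad \frac{\partial\sigma}{\partial\phi}=-p\sin\phi .
$$
Define the decreasing function $g:\mathbb R\to(-\pi/2,\pi/2)$ by
$$
c\,\big(g(P)-\tan g(P)\big)=P. \tag{3}
$$
There are three cases.

- If $P<0$, then $y$ increases up to $g(P)$ and then decreases. The control is the point of $\Phi(q)$ nearest to $g(P)$.
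- If $0\le P\le c\pi$, then $\min\sigma=c\sin m\ge0$. The control is $\ell:=q-a$.
- If $P>c\pi$, then $y$ decreases and then increases. The control is either $\ell$ or $r:=\min(q+a,A)$.

**Lemma 4.** *A half-cycle starts with $b=a$ and coasts, except for the following events, in this order.*

1. *Possibly, a forward jump of $\phi$ from $\phi_1$ to $\phi_2$, with $\phi_1+\phi_2>\pi$. It lowers $b$ by $d=\phi_2-\phi_1\le2a$.*
2. *If that jump occurs, a return of $b$ to $a$. It consists of a hold $\phi\equiv A$, possibly absent, followed by a back jump from $\phi_3$ to $\phi_4\ge\phi_1$.*
3. *After $p$ has become negative, a gradual turn $\phi=g(P)$ from $\phi_5$ up to $\phi_6<\pi/2$. It lowers $b$ from $a$ to $-a$.*

*Between the jumps $\sigma\le0$, and from the back jump to the turn $\sigma\ge0$.*

*Proof.* For $P<0$, the quantity $q-g(P)$ strictly decreases from above $a$ to below $-a$. This gives event 3. The signs of $\sigma$ express maximality at the right or left end of $\Phi(q)$.

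For $P>c\pi$, use $q$ as the parameter, so that $dP/dq=-1/y$. Consider $\Delta(q)=y(r)-y(\ell)$ along the orbit. It is negative at the start and when $P=c\pi$. We must show that it changes sign at most twice.

Put $k=(\sin\ell-\sin r)/(r-\ell)$. At a zero of $\Delta$ we have $k=c/y>0$, so $\ell+r>\pi$. Differentiating at such a zero gives
$$
\frac{\sin\ell\,\sin r}{y\,(r-\ell)}\,\Delta'=N-\frac{k^3}{c^2},\qquad N:=\frac{(k+\cos\ell)\sin r-r'(k+\cos r)\sin\ell}{r-\ell}.
$$
By concavity of the sine, $k$ increases with $q$ and $k+\cos\ell>0>k+\cos r$. In particular $N>0$.

We claim that $N/k^3$ strictly decreases where $k>0$. For $q<A-a$ this follows from $N=\frac{\sin2a}{2a}-k^2$. At $q=A-a$ the function $N$ jumps down. For $q>A-a$ we have
$$
N=k'\sin A,\qquad k=-\int_0^1\cos\big(\ell+t(A-\ell)\big)\,dt .
$$
Here $\ell>\pi-A$, so $k'\ge\frac12\sin A$. Also $k\le1$ and $k''\le\frac13$. Thus $kk''\le\frac13<\frac38\le3k'^2$, which proves the claim.

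Consequently $\Delta'>0$ at all zeros to the left of some point, and $\Delta'<0$ at all zeros to its right. There is at most one zero on each side, and hence at most two sign changes. ∎

### 3.3. The multiplier

Define $\rho>0$ along the half-cycle as follows. It starts at $1$ and satisfies $\dot\rho=c\rho$ while coasting. During events 1–3, the product $\lambda:=\rho\sin\phi$ is kept constant. If $t_c$ is the total coasting time, the final value $\rho_f$ satisfies
$$
\log\rho_f=ct_c+\log\frac{\sin\phi_1}{\sin\phi_2}+\log\frac{\sin\phi_3}{\sin\phi_4}+\log\frac{\sin\phi_5}{\sin\phi_6}, \tag{4}
$$
with the terms for absent jumps omitted.

**Lemma 5.** *If $\rho_f>1$, the cycle attracts from both sides.*

*Proof.* Away from the ends of the half-cycle, nearby orbits solve $dq/dP=-\max y$. The right side is Lipschitz, and it is differentiable at all but finitely many points of the half-cycle. Its derivative in $q$ is $-y'(\phi)$ while coasting, and zero during the hold and the turn. So the variation $\delta q$ at fixed $P$ is continuous and is constant during the events. While coasting, it satisfies $\frac{d}{dt}\delta q=-(c+p\cot\phi)\,\delta q$.

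Hence $\lambda\,\delta q=\rho\det(f,\delta x)$ is constant. At the two ends $\det(f,\delta x)=P\,\delta P$. The half-return map of $|P|$ therefore has derivative $1/\rho_f$. ∎

## 4. Oscillations that need no push

### 4.1. The critical angle

Consider half a period of the free pendulum $\ddot q+\sin q=0$ with amplitude $B\in(0,\pi)$. Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\sin(B/2)$. The duration is $T(B)=2\mathbf K$. Put
$$
S(B)=\int\dot q^2\,dt=8\big(\mathbf E-\mathbf K\cos^2\tfrac B2\big),\qquad L(B)=\int_{-B}^{B}|\cos q|\,dq,\qquad Q=\frac SL .
$$
Thus $L=2\sin B$ for $B\le\pi/2$, and $L=4-2\sin B$ beyond. As Section 6 shows, for small $a$ and $c$ friction removes about $cS$ of energy per half-period, and pumping supplies at most about $aL$.

We have $S'=T\sin B$ and $S\le2(1-\cos B)T$. These give $Q'>0$ on $(0,\pi/2]$ and $Q(0+)=0$. On $(\pi/2,\pi)$,
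$$
Q'=\frac{\sin B}{L}\big(T-2Q|\cot B|\big), \tag{5}
$$
so $Q'$ has the sign of $\mathbf K|\tan B|-Q$. The function
$$
\mathbf K|\tan B|=\frac{2\sin\frac B2}{2\sin^2\frac B2-1}\int_0^{\pi/2}\frac{dt}{\sqrt{1+\tan^2\frac B2\cos^2t}}
$$
has negative derivative and falls from $\infty$ to $0$. So $\mathbf K|\tan B|-Q$ has negative derivative at each of its zeros, and there is exactly one zero $A_*$.

Thus $Q$ rises to a maximum $Q_*=Q(A_*)$ and then falls to $Q(\pi)=2$. At $B=3\pi/4$ we have $\mathbf K\approx2.400$ and $Q\approx2.442$, so $A_*<3\pi/4$. Numerically,
$$
A_*\approx134.4^\circ,\qquad Q_*\approx2.442 .
$$

### 4.2. Every cycle attracts

**Lemma 6.** *Every cycle has $\rho_f>1$ in each of the following cases:*

(a) *$\pi/2<A\le\arccos(-1/3)$, with $a,c>0$ arbitrary;*

(b) *$\pi/2<A\le A_1<A_*$, with $a>0$ arbitrary and $c$ below a positive constant depending only on $A_1$.*

*Proof of* (a). Let $G(\phi)=2\tan(\phi/2)$ and
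$$
W=\rho\,pP+\lambda\,G(\phi).
$$
Over the half-cycle, $W$ goes from $P_0^2$ to $\rho_fP_0^2$. We show that its total change is positive.

The quantity $\rho p=\lambda y$ is continuous at the jumps. On every arc $\frac d{dt}(\rho p)=-\lambda$, so $\frac d{dt}(\rho pP)=-\lambda(2p+c\phi)$. While coasting and during the turn, $\dot\lambda=\rho\sigma=\lambda(c+p\cot\phi)$. Using $d\phi=p\,dt-db$ and the identity $G'+G\cot\phi=2$, we obtain
$$
dW=c\lambda\,(G-\phi)\,dt-\lambda\,G'(\phi)\,db \tag{6}
$$
outside the hold. Jumps are included by integrating at fixed $x$. The first term is positive because $G(\phi)>\phi$.

During the hold, $db=p\,dt$, and $\sigma\le0$ gives $c\le p|\cot A|$. Since $A<2$ and $|\cot A|\le1/\sqrt8$,
$$
dW=-\lambda(2p+cA)\,dt\ge-3\lambda\,db .
$$

If there are no jumps, then $db\le0$ throughout and we are done. Otherwise let $\lambda_2$ be the value of $\lambda$ in event 2. By the signs of $\sigma$ in Lemma 4, $\lambda\ge\lambda_2$ in events 1 and 3. The function $G'=2/(1+\cos\phi)$ is convex and increasing. It equals $1$ at $0$ and $2$ at $\pi/2$, and is at most $3$ at $A$.

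Since $\phi_1+\phi_2>\pi$, event 1 raises $W$ by at least $2\lambda_2d$. Event 3 raises it by at least $2a\lambda_2\ge\lambda_2d$. Event 2 lowers it by at most $3\lambda_2d$. The total change is therefore positive.

*Proof of* (b). Suppose there are cycles with $\rho_f\le1$ and $c\to0$, where $a$ and $A\le A_1$ may vary. They have jumps, by (6). The energy $\mathcal E=p^2/2+1-\cos\phi$ satisfies
$$
d\mathcal E=-cp\,d\phi-\sin\phi\,db \tag{7}
$$
and has the same value at both ends of a half-cycle.

We first show that $a=O(c)$. The total variation of $\phi$ is bounded. Until $p$ vanishes, the variation of $b$ is $2d<2\pi$, and at that moment $\mathcal E\le2$. So (7) bounds $P_0$. Since $|P|\le P_0$, it follows that $p$ is bounded throughout, and the first term of (7) contributes $O(c)$.

The second term contributes $J(\phi_1)$ in event 1 and $-J(\phi_4)$ in event 2, where
$$
J(t)=\int_t^{t+d}\sin\big(\min(s,A)\big)\,ds .
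$$
Since $\phi_1+\phi_2>\pi$, the function $J$ is nonincreasing on $[\phi_1,A]$. The sum of these two contributions is thus nonnegative, and so $2a\sin\phi_5=O(c)$. The swing coasts from $\phi_4>\pi-A_1$ to the start of the turn, where $p=-c\tan\phi_5$, and it loses only $O(c)$ of energy on the way. Hence $\phi_5$ is bounded away from $0$, and $a=O(c)$.

Now $\mathcal E$ is constant up to $O(c)$. Along a subsequence, the half-cycles converge to a free half-oscillation of amplitude $B\in[\pi/2,A_1]$. The hold and the turn each move $q$ monotonically by at most $2a$. They therefore take time $o(1)$, and $t_c\to T(B)$. On the turn,
$$
c^2\tan^2\phi=p^2\ge2\cos\phi+o(1),
$$
so $\phi_5,\phi_6\to\pi/2$. In (4), the first logarithm is positive and the last is $o(a)$. Therefore
$$
\log\rho_f\ge cT(B)-2a|\cot B|+o(c). \tag{8}
$$
If $B=\pi/2$, this is a contradiction.

Let $B>\pi/2$. At any fixed $q\in(\pi/2,B)$ on the ascent, eventually $\sigma<0$ on all of $\Phi(q)$, so the control is $r$. Hence event 1 takes place at $\pi/2+o(1)$ with $d=2a$, and event 2 at $B+o(1)$. Integrating (7) gives
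$$
cS(B)=2a(2-\sin B)+o(c),
$$
that is, $a/c\to Q(B)$. Since $B<A_*$, (5) shows that the right side of (8) is positive for small $c$. This is again a contradiction. ∎

### 4.3. Starting from rest

**Theorem 1.** *Let $a,c>0$, and suppose that either*

(a) *$\pi/2<A\le\arccos(-1/3)$, or*

(b) *$\pi/2<A<A_*$ and $c<c_0(A)$, for a suitable $c_0(A)>0$ independent of $a$.*

*Then every oscillation of amplitude less than $A$ is self-starting, and it can be started with $|\phi|<A$ throughout.*

*Proof.* Let $R$ be the attainable set for the parameters $a,A$. By Lemma 1, it suffices to show that the oscillation meets $\overline R$. Suppose that it does not. It is also a trajectory for some $a'<a$ and $A'\in(\pi/2,A)$. Let $Z'$ and $F'$ refer to these parameters.

First, $Z'\subset Z^\circ\subset R$. Indeed, for $x\in Z'$ the point $(m,0)$ is an average of points of the sine graph over the interior of $\Phi(q)$. A supporting line of the hull through $(m,0)$ would be tangent to the graph at all these points. This excludes the inflection point $\phi=0$, so they would include both a positive and a negative $\phi$. But the graph lies below its tangent near the former and above it near the latter.

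The oscillation therefore avoids $Z'$, and contains a simple loop bounding a disc $D$. By Lemma 3 and forward invariance of $R$, the backward $F'$-orbit of any point of $D\setminus R$ stays in this compact set, which misses $Z'$. By the Poincaré–Bendixson theorem it tends to a cycle. All cycles attract, by Lemmas 5 and 6, so the point itself must lie on that cycle.

Thus $D\setminus R$ is a union of cycles. It has interior points, because $\partial D$ misses $\overline R$. This is impossible, since attracting cycles are isolated. ∎

## 5. The highest swing below the horizontal

For a swing that stays below the horizontal, the same argument identifies the best pumping. We call the swing ***underdamped*** if $a<\pi/2$ and $c^2<4\cos a$.

**Theorem 2.** *Suppose that the swing is underdamped and that no motion from rest reaches $|\phi|=\pi/2$. Then $R$ is the open disc bounded by an attracting limit cycle $\Gamma$ of $\dot x=f(x,\phi)$ under the feedback*
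$$
\phi=\text{the point of }[q-a,\,q+a]\text{ nearest to }g(P). \tag{9}
$$
*The supremum of $|\phi|$ over motions from rest is $a+\max_\Gamma q$.*

*On the half of $\Gamma$ where $\phi>0$, the body stays at $b=a$ past the turning point of the swing, until $\dot\phi=-c\tan\phi$. It then moves to $b=-a$ in such a way that*
$$
\frac{d}{dt}\sec\phi=\frac1c,\qquad\int_{\phi_5}^{\phi_6}\Big(1+c^2\,\frac{\sin^2\phi}{\cos^3\phi}\Big)d\phi=2a, \tag{10}
$$
*and stays there for the rest of that half.*

*Proof.* By the approximation in Lemma 1, motions from rest come arbitrarily close to any point of $\overline R$, with any admissible final value of $b$. Hence $\sup|\phi|=a+\sup_R|q|$. So $\overline R$ is compact and lies in $|q|\le\pi/2-a$. Imposing the cap $\arccos(-1/3)$ does not change $R$, and Lemma 2(i) then gives $Z\subset R$.

We first find a closed trajectory in $\partial R$. Taking limits of trajectories from rest, we get a trajectory in $\overline R$, defined for all $t\le0$, that ends on $\partial R$. It lies entirely in $\partial R$, because $R$ is forward invariant. Center the coordinates $(\xi,\eta)$ of Section 3.1 at one of its limit points as $t\to-\infty$. The trajectory crosses $\xi=0$ infinitely often, arbitrarily near that point.

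For small $\varepsilon>0$, the points of the line $\xi=\varepsilon$ locally attainable from $(0,\eta)$ form an interval of positive length. Its ends are continuous and strictly increasing in $\eta$. Suppose that three sufficiently close crossings were distinct. The open intervals belonging to the outer two would cover the closed interval belonging to the middle one. They would still do so after moving the outer two points slightly into $R$. The trajectory would then enter $R$, which is impossible. So two crossings coincide, and $\partial R$ contains a simple closed trajectory.

A forward orbit of $F$ starting on this loop stays in $\overline R$, and stays away from $Z$ by Lemma 3. It therefore tends to a cycle $\Gamma\subset\overline R$. The disc $D$ bounded by $\Gamma$ is forward invariant, so $R\subset\operatorname{int}D$. As in Theorem 1, a point of $\operatorname{int}D\setminus R$ would lie on a cycle strictly inside $\Gamma$. The disc of that cycle would contain $\overline R\supset\Gamma$, which is absurd. Thus $R=\operatorname{int}D$.

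The cycle attracts by Lemmas 5 and 6. It has no jumps, since they require $\phi>\pi/2$, so its control is (9). On the turn, $p=-c\tan\phi$ and $dP=-c\tan^2\phi\,d\phi=-\sin\phi\,dt$. Together with $db=p\,dt-d\phi$, these give (10). ∎

**Remark 1.** An instantaneous turn at the turning point is taken as the ideal in [1, 3], and [1] contrasts it with the delayed reaction of human swingers. Theorem 2 shows that with damping the ideal turn is itself delayed and takes positive time, although arbitrarily fast turns are allowed. It follows the exceptional curve $(t-t_0)\cos\phi=c$ from the proof of Lemma 1. Smooth motions approximate $\Gamma$ but do not attain it.

## 6. Weak damping: motions that need a push

From now on there is no cap. In this section $a=\kappa c$, where $\kappa>0$ is fixed and $c\to0$. The equations are
$$
\dot q=v+cb,\qquad\dot v=-\sin(q-b)-cv-c^2b .
$$
The energy $E=v^2/2+1-\cos q$ therefore satisfies
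$$
\dot E=bv\cos q-cv^2+O\big(c^2(|v|+|\sin q|)\big). \tag{11}
$$

A ***passage*** is a piece of a motion between consecutive visits to $q\in2\pi\mathbb Z$. Write $S[h]$ and $L[h]$ for $S$ and $L$ as functions of the energy $h=1-\cos B$. Extend them continuously to $h\ge2$ by integrating over one free revolution, so that $L[h]=4$ there.

**Lemma 7.** *On a passage where $E$ takes the value $h$, we have $E=h+O(c)$, and the total change of $E$ satisfies*
$$
\Delta E\le c\,\big(\kappa L[h]-S[h]+o(1)\big). \tag{12}
$$
*The estimates are uniform in the control and for $h$ in compact subsets of $(0,\infty)$. Given such a subset and $\varepsilon>0$, equality holds within $\varepsilon c$, for small $c$, under some smooth feedback $b=a\chi(q,v)$. Here $|\chi|<1$, and $\chi$ is $2\pi$-periodic in $q$ and vanishes near the upright equilibria. For $b=0$ we have $\Delta E=-c\,(S[h]+o(1))$.*

*Proof.* It is enough to treat sequences with $c\to0$ and $h$ convergent. If the limit is not $2$, the passages converge to a free one and we integrate (11). For the feedback, take $\chi=\tanh(nv\cos q)$ with $n$ large, cut off in a small neighborhood of the upright equilibria.

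If $h\to2$, we must also account for a stay in the disc $\varrho:=\sqrt{z^2+v^2}\le\delta$, where $z=q-\pi$. Put $\Lambda=|v+z|-|v-z|$. For small $\delta$ and a suitable constant $C$, we have $\dot\Lambda\ge\varrho$ and $|\dot E|\le Cc\varrho$ wherever $Cc\le\varrho\le\delta$. Where $\varrho\le Cc$, we have $E=2+O(c^2)$. Splitting the stay at its first and last visits to this smaller disc shows that $E$ changes by $O(c\delta+c^2)$, however long the stay lasts.

The passage thus enters and leaves the disc near separatrices, and its remaining parts take bounded time. Integrate (11) over those parts and let $\delta\to0$. ∎

**Theorem 3.** *Fix $\kappa>0$ and let $a=\kappa c$. The following hold for sufficiently small $c$.*

(a) *For each fixed $B\in(0,\pi)$ with $Q(B)<\kappa$, there is an oscillation of amplitude $B+o(1)$.*

(b) *If $\kappa<Q_*$, the supremum of $|\phi|$ over motions from rest is $B_\kappa+o(1)$, where $B_\kappa<A_*$ is the smallest root of $Q=\kappa$. If $\kappa>Q_*$, there is a self-starting rotation.*

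(c) *Rotations exist if $\kappa>2$, and do not exist if $\kappa<2$.*

*In particular, $A_*$ cannot be replaced by a larger angle in Theorem 1(b).*

*Proof.* (a) Start at $q=0$ with energy $1-\cos B$ and apply $b=sa\chi$, where $0\le s\le1$. After two passages the energy has decreased if $s=0$, and increased if $s=1$. An intermediate $s$ gives an oscillation.

(b) Let $\kappa<Q_*$. The lower bound follows from (a) and Theorem 1(b). For the upper bound, take $B'$ slightly above $B_\kappa$, so that $Q(B')>\kappa$. Suppose that $E$ reaches $1-\cos B'$ for the first time. By (12), the energies at the ends of the preceding passages increase, going backward, by at least a fixed multiple of $c$ each time. So this level was already exceeded earlier, a contradiction. Hence $|\phi|\le B'+a$.

Let $\kappa>Q_*$. Start a small oscillation by (a) and Theorem 1, and then apply $b=a\chi$. Every passage gains at least a fixed multiple of $c$, up to an energy level above $2$. If some passage never ends, it remains near an upright equilibrium, where $b=0$, and converges to it. Otherwise $|q|\to\infty$. In both cases Lemma 2 and symmetry give a self-starting rotation.

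(c) If $\kappa>2$, choose $h>2$ with $S[h]<4\kappa$, and argue as in (a) with one passage.

Let $\kappa<2$ and suppose that a rotation exists. By (11), $\dot E<0$ for $|v|\ge\kappa+1$, so its energy is bounded independently of $c$. It crosses $q=\pi$, where $E\ge2$. Hence the largest energy at the end of a passage is at least $2-o(1)$. By (12), that passage began with still larger energy, a contradiction.

Finally, given $B\in(A_*,\pi)$, choose $Q(B)<\kappa<Q_*$. The oscillation from (a) is not self-starting, by (b). ∎

**Remark 2.** The simulations in [1] use $I_1=443.75$, $I_2=56.7$, $M=71$ and $l_1=2.5$, in SI units. A body range from $-20^\circ$ to $90^\circ$ then gives $a\approx0.109$ and $c\approx\alpha/934$. The window $2<a/c<Q_*$ corresponds to $42\lesssim\alpha\lesssim51$. This is only a leading-order estimate.

## 7. Rotations beyond the weak damping limit

The gap between sustaining and starting a rotation does not depend on a small parameter. The hypothesis $a<\pi/4$ below holds whenever $I_2<I_1$ and the body range is at most $180^\circ$.

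**Theorem 4.** *Let $0<a<\pi/4$, and let $c_*$ be the supremum of the values of $c$ for which a self-starting rotation exists. Then $0<c_*\le\sqrt2$. For all $c$ in some interval $(c_*,c_*+\varepsilon)$, rotations exist and none of them is self-starting.*

*Proof.* We use the coordinates $(q,m)$. In them the sets $Z_j$ do not depend on $c$, the upright equilibrium is $e=(\pi,\pi)$, and
$$
\dot q=c(m-\phi),\qquad \dot m=-c^{-1}\sin\phi .
$$

*Step 1: bounds on $c_*$.* Theorem 3(b) gives $c_*>0$, since the swinger need not use her whole range. For $c\ge\sqrt2$, consider the polygon
$$
|m|\le\frac\pi2,\qquad|q|\le\frac\pi2+a,\qquad|c^2m-q|\le\frac{c^2\pi}2-a .
$$
On the side $m=\pi/2$ we have $0\le\phi\le\pi$, so $\dot m\le0$. On the side $q=\pi/2+a$ we have $\dot q\le0$. On the side $c^2m-q=c^2\pi/2-a$, put $s=q+a\in[-\pi/2,\pi/2]$. Then
$$
\phi-\sin\phi\le s-\sin s\le\frac\pi4+\frac s2\le m,
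$$
so $\frac d{dt}(c^2m-q)=c(\phi-\sin\phi-m)\le0$. By symmetry the polygon is forward invariant. It contains $0$, so $c_*\le\sqrt2$.

Now set $c=c_*$, and let $U$ be the open set attainable from $-e$. By Lemma 2(iii), it suffices to prove $e\in U$. Suppose not. Then $U\subset\Omega_-$ by Lemma 2(ii), and $U$ misses $Z_1$. Also $0\in U$, and $Z_0\subset U$ because $c^2\le2<4\cos a$.

*Step 2: a target and a dividing curve.* Every point other than $e$ with $\pi\le q<2\pi$ and $m\ge\pi$ lies in $\Omega_+$. Indeed, with $b=0$ the variable $m$ increases while $\pi<q<2\pi$, which prevents a return to $q=\pi$. After passing $2\pi$, the swing can come back only by stopping first, and it then has too little energy to reach $\pi$. Choose a small closed disc $O\subset\Omega_+$ centered at $(\pi+a,\pi)$, and put
$$
X=O\cup\{q\ge\pi,\ m\ge\pi\}.
$$

Let $a'<a$ be close to $a$. Let $\gamma$ be the coasting orbit with $b=-a'$ that leaves the equilibrium $(-\pi-a',-\pi)\in Z_{-1}^\circ$ to the right, together with that equilibrium. Since $c<2$, it crosses $\phi=0$ with positive speed. So $m$ first rises to a positive value and then falls, and we stop $\gamma$ when $m$ returns to $0$. This arc is a compact subset of $U$.

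Extend $\gamma$ from its start by a horizontal half-line to the left, which lies in $-X$. If its end has $q<a$, continue along $m=0$, inside $Z_0$, to $q=a$. Finish with a vertical half-line going down. The resulting curve divides the plane into an inner region, containing $\{q=0,\,m<0\}$, and an outer region, containing $X$. On the vertical half-line $\dot q<0$. So for any damping, trajectories can leave the inner region only through $\gamma$, $Z_0$ or $-X$.

Points of $Z_{-1}$ satisfy $m\le q+a<0$, with $m=q+a$ only at the center of $-O$. Those in the closed outer region lie on or to the left of the rising part of $\gamma$, and so satisfy $m\ge q+a'$. By compactness, we can fix $a'$ so that they all lie in the interior of $-O$.

*Step 3: a limiting trajectory.* Let $\Sigma\subset U$ be a compact neighborhood of $\gamma\cup Z_0$. Choose $c_n\to c_*$ and trajectories $x_n$ from $0$ to $e$ with damping $c_n$. Stop each when it first meets $X\cup(-X)$. By symmetry, we may assume that it stops in $X$. Up to that time $|q|\le\pi+a$, and $v$ is uniformly bounded. After its last visit to $\Sigma$, the trajectory $x_n$ stays in the outer region.

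Take that last visit as $t=0$ and pass to a limit. We obtain a trajectory $x(t)$ with damping $c_*$ that starts in $\Sigma$, and so lies in $U$. It cannot reach $X$, because $U\subset\Omega_-$. Hence it is defined and bounded for all $t\ge0$. It stays in the closed outer region and avoids the interiors of $\Sigma$ and $\pm X$. In particular it avoids $Z$, and stays at a positive distance from $Z_0\cup Z_{-1}$.

*Step 4: this trajectory approaches $Z_1$.* Suppose that it has a limit point outside $Z$. Joining two of its passes through a small flow box of $Y$ at that point gives a closed transversal curve. By Lemma 3(i), a loop of this curve surrounds one of $Z_0$, $Z_1$, $Z_{-1}$. However, the curve misses the three rays
$$
\{q=0,\ m\le0\},\qquad\{q=m\ge\pi\},\qquad\{q=m\le-\pi\},
$$
which join these sets to infinity. This contradiction shows that all limit points of $x(t)$ lie in $Z_1$.

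*Step 5: instability near the top.* Choose $\eta>0$ with $2a+2\eta<\pi/2$. From some time $t_0$ on, $x(t)$ satisfies $|q-\pi|\le a+\eta$. Write $\dot x=\int f(x,q-b)\,d\nu_t(b)$ for a measurable family of probability measures on $[-a,a]$. Apply the same $\nu_t$ from a point of $U$ whose two coordinates slightly exceed those of $x(t_0)$. As long as the new solution has $q\le\pi+a+2\eta$, the differences satisfy
$$
\frac{d}{dt}\delta q=c(\delta m-\delta q),\qquad c\,\frac{d}{dt}\delta m=\omega(t)\,\delta q,\qquad\omega(t)\ge\cos(2a+2\eta)>0 .
$$
They stay positive, and would grow without bound if this lasted forever. So the new solution reaches $q=\pi+a+2\eta$. At the first such time $m\ge q-a>\pi$, since otherwise $q$ would be decreasing. This point lies in $U\cap\Omega_+$, contradicting $U\subset\Omega_-$. ∎

## 8. Conclusions

On a balanced swing with unrestricted torque, an initial push opens up no new oscillations of amplitude below $\arccos(-1/3)$, whatever the damping and body range. At larger amplitudes it can. For weak damping the reason is that the ratio of friction losses to the best possible energy gain peaks at $A_*$, well before the upright position.

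### 8.1. The threshold for general damping

We proved that $A_*$ is the exact threshold only in the limit of weak damping. The best angle valid for all $a$ and $c$ at once lies between $\arccos(-1/3)$ and $A_*$. We expect it to be $A_*$, but have not proved this. It would suffice to show that the right side of (4) is positive for every cycle with cap below $A_*$.

### 8.2. Feedback and more realistic swingers

The starting controls of Theorem 1 are open-loop, and we have no bounds on their torque or duration. In contrast, the impossibility statements in Theorems 2–4 apply to every feedback that respects the body range, including those of [1] whenever they do. Bounding the torque would destroy the reduction to the plane. An imbalance would add a second source of energy, from moving the center of mass, and it would be interesting to know how it shifts the critical angle.
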